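\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\C{\mathbb C}
\newcommand\T{\mathbb T}
\newcommand\E{\mathbb E}
\newcommand\mP{\mathbb P}
\newcommand\mesT{\mathcal P(\mathbb T)}
\newcommand\B{\mathcal B}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf 1}
\DeclareMathOperator{\cotan}{cotan}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}

\title[The driven unitary Dyson Brownian motion]{The steady state of the driven unitary Dyson Brownian motion: depinning and a minimax principle}
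\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $N$ particles following the Dyson Brownian motion on the circle, at a fixed inverse temperature $\beta\ge1$, with an arbitrary time-independent Lipschitz drift. When the mean $f$ of the drift is positive, the dynamics is not reversible and its invariant law carries a current. We prove that the empirical measure of this steady state has a deterministic limit as $N\to\infty$, and we identify it.
Above a critical force $f_c$, given by a variational formula, the limit is the unique stationary solution of the Dyson equation and the current has a positive limit. For $0<f<f_c$, where the Dyson equation may have many stationary solutions, the limit is the unique probability measure that minimises the highest barrier of its own effective potential. The current is then $\exp(-\beta ND/2+o(N))$, where $D>0$ is the minimal barrier.
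The main tool is a monotonicity property of the invariant density, which follows from a discrete comparison principle. For a sinusoidal drift we compute $f_c$ and, when $f_c>0$, we find the critical exponents $3/2$ for the current and $5/4$ for the barrier.
\end{abstract}

\maketitle
{\footnotesize\tableofcontents}

\section{Introduction}

This paper describes the steady state of the unitary Dyson Brownian motion when a drift pushes its eigenvalues around the circle $\T=\R/2\pi\Z$. The model, due to Dyson \cite{Dy} when $b=0$, is
\begin{equation}\label{eq:sde}
d\lambda^i_t=\Big[b(\lambda^i_t)+\frac1N\sum_{j\ne i}\cotan\frac{\lambda^i_t-\lambda^j_t}{2}\Big]dt+\frac{2}{\sqrt{\beta N}}\,dB^i_t,\qquad 1\le i\le N,
\end{equation}
where $\beta\ge1$ is fixed and $b$ is a Lipschitz function on $\T$. Its mean field equation is the Dyson equation $\partial_t\mu+\partial_x(\mu(b+H[\mu]))=0$, where $H[\mu]=P.V.\cotan(\cdot/2)*\mu$. Bertucci and Pesce \cite{BP} treated the case $b=0$ by viscosity solutions, following the approach of \cite{BDLL,BLL} on the line. They order configurations on the circle by lifting them to periodic ones, and one of their motivations is to reach drifts for which no exact solution is available. Their study of the long time behaviour was completed in \cite{Pe}, which also contains regularity estimates for Lipschitz drifts.

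On the circle, a general drift is not a gradient. Write $b=b_0+f$, where $b_0$ has mean zero and $f$ is a constant force. If $f=0$, the invariant law $\pi_N$ of \eqref{eq:sde} is a Gibbs measure, and its empirical measure converges to the minimiser of a logarithmic energy \cite{HP}. If $f\ne0$, there is in general neither a formula for $\pi_N$ nor an energy to minimise, and each particle makes on average $J_N\ne0$ turns per unit time. We ask what replaces the equilibrium measure, and how large the current $J_N$ is.

The Dyson equation alone cannot answer these questions. In the mean field limit, the mass held in a deep well never leaves it (see \cite[Section 7.1]{BS} on the line). There may therefore be many stationary solutions, all with zero current, whereas at finite $N$ the particles do pass from well to well. For the same reason, uniform in time mean field estimates such as those of \cite{GLM}, which use convexity, do not apply. The closest earlier work is that of Allez and Dumaz \cite{AD} on a cubic potential on the line. Taking $N\to\infty$ first, they computed the stationary density and found a transition between zero and positive flux. The long time behaviour in non-confining potentials is among the questions raised in \cite{DGM}. For chains of particles without noise, order preservation has long been used to study sliding states, mean velocities and thresholds \cite{Mi,BM,FIM}. For one particle with small noise on the circle the invariant density is explicit; see \cite{FW,FG} for its asymptotics. We know of no earlier result on the limit of $\pi_N$ for a general drift with $f\neq0$.

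Our main result, Theorem \ref{thm:main}, answers both questions. By symmetry we may take $f>0$. The effective potential of a probability measure $\mu$ and its highest barrier are
\[
W_\mu(x)=-\int_0^xb(y)\,dy-\int_\T\ln\sin^2\Big(\frac{x-y}2\Big)\mu(dy),\qquad \B(\mu)=\sup_{x\le y}\big[W_\mu(y)-W_\mu(x)\big].
\]
We prove the minimax formula
\begin{equation}\label{eq:introJ}
\lim_{N\to\infty}\frac1N\ln J_N=-\frac\beta2D,\qquad D=\min_{\mu\in\mesT}\B(\mu).
\end{equation}
Moreover, $D>0$ if and only if $f$ is smaller than
\begin{equation}\label{eq:fc}
f_c=\inf_\sigma\,\max_{\T}\big(-b_0-H[\sigma]\big),
\end{equation}
where $\sigma$ runs over smooth positive probability densities. If $f\le f_c$, then $\B$ has a unique minimiser, and the empirical measure under $\pi_N$ converges to it. If $f>f_c$, the empirical measure converges to the unique stationary solution of the Dyson equation, and $J_N$ has a positive limit. So the current is either exponentially small or of order one, except at $f=f_c$. We determine its exponential order in the first case, but not its prefactor.

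We begin with the system of particles. On the lifted space the dynamics is reversible with respect to an infinite Gibbs measure. We represent the density of the law at time $t$ by an exponential average of the work done by the force, an identity known as the Kawasaki relation (see \cite{Cr}). The comparison principle of \cite{BP} then shows that the density of $\pi_N$ with respect to the infinite Gibbs measure is monotone. Equivalently, in every configuration, the stationary probability current moves every particle forward.

Next we study the stationary Dyson equation and the functional $\B$. Two maximum principles are used: that of the half Laplacian, as in \cite{BP}, and that of logarithmic potential theory.

We then prove the convergence of the steady state. An upper bound on $J_N$ comes from comparing \eqref{eq:sde} with a well chosen reversible system. In the other direction, since the probability current has a sign, a small value of $J_N$ cannot result from cancellations. It forces typical particles to sit behind high barriers, and only one measure is compatible with the two bounds. No description of the metastable states is needed, and the number of wells may be infinite.

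Finally we look at the transition itself. For a smooth drift with $f=f_c>0$, the density vanishes at least to order $3/2$ at the left endpoint of every gap. For $b=f-a\sin x$ we obtain $f_c=(a^{2/3}-1)_+^{3/2}$ and, if $a>1$, the critical exponents of the current and of the barrier.

\section{The driven Dyson model: from particles in interaction to their steady state}

\subsection{The model and notation}
We fix $\beta\ge1$ and $b=b_0+f$, with Lipschitz constant $\ell$. Unless stated otherwise $f>0$; the case $f<0$ follows by the reflection $x\mapsto-x$. The constants $c,C>0$ depend only on $b$ and $\beta$ unless we say otherwise. For $N\ge2$ we set
\[
\eps=\frac2{\beta N},\qquad V(x)=-\int_0^xb,\qquad g(x)=-\ln\sin^2(x/2).
\]
Thus $V(x+2\pi)=V(x)-2\pi f$. The function $g$ is non negative, it is convex on $(0,2\pi)$, and $g'=-\cotan(\cdot/2)$. For $0<\delta<1$ we write $g_\delta=\min(g,g(\delta))$.

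We work in the convex set $\R^N_>=\{x_1<\dots<x_N<x_1+2\pi\}$ with the coordinatewise order. We put $x_{i+N}=x_i+2\pi$, $\one=(1,\dots,1)$ and $\mu_N=\frac1N\sum_{i=1}^N\delta_{x_i}\in\mesT$. The generator of \eqref{eq:sde} is
\[
L=\eps\sum_i\partial_i^2-\nabla\mathcal E\cdot\nabla,\qquad \mathcal E(x)=\sum_iV(x_i)+\frac1N\sum_{i<j}g(x_i-x_j).
\]
When $b=0$ and $\beta\ge1$ the particles never collide \cite{CL}, \cite[Section 2]{BP}. By Girsanov's theorem this remains true for every $b$. Hence \eqref{eq:sde} has a unique strong solution $\lambda_t(x)\in\R^N_>$ for each initial point $x$. Its semigroup $P_t$ is that of a gradient diffusion, so it is symmetric with respect to the infinite measure $m(dx)=e^{-\mathcal E(x)/\eps}dx$.

The shift $\tau x=(x_2,\dots,x_{N+1})$ commutes with $P_t$. The process therefore projects to the quotient $\R^N_>/\tau$, which is the set of configurations of $N$ distinct points of $\T$. We identify laws on this quotient with symmetric laws on $\T^N$. Likewise, a $\tau$-invariant Lipschitz function on $\R^N_>$ defines a symmetric Lipschitz function on $\T^N$. For $Q\in C(\T)$ we denote by $\gamma_N^Q$ the Gibbs law on $\T^N$ with density proportional to
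\[
\exp\Big(-\frac1\eps\Big[\sum_iQ(x_i)+\frac1N\sum_{i<j}g(x_i-x_j)\Big]\Big).
\]
We simply write $\gamma_N$ when $Q(x)=V(x)+fx$.

\subsection{Discrete comparison principle}
For $b=0$, the order preservation below is proved in \cite[Section 4.2]{BP}.

\begin{proposition}\label{prop:comp}
Drive $\lambda_t(x)$ and $\lambda_t(y)$ by the same Brownian motions. Then $|\lambda_t(x)-\lambda_t(y)|_\infty\le e^{\ell t}|x-y|_\infty$. If $x\le y$, then $\lambda_t(x)\le\lambda_t(y)$ for all $t\geq0$.
\end{proposition}

\begin{proof}
For both solutions, $\lambda^i-\lambda^j$ stays in the same one of the intervals $(-2\pi,0)$ and $(0,2\pi)$, on which $\cotan(\cdot/2)$ decreases. So $d=\lambda(y)-\lambda(x)$ solves
\[
\dot d^{\,i}=\sum_{j\ne i}c_{ij}(t)(d^j-d^i)+\kappa_i(t)d^i,
\]
with $c_{ij}\ge0$ locally bounded and $|\kappa_i|\le\ell$. Such a linear system preserves the order, and $e^{\ell t}\one$ is a supersolution.
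\end{proof}

\subsection{Monotonicity of the steady state}

\begin{theorem}\label{thm:mono}
The projected process has a unique invariant law $\pi_N$, which attracts every initial law in total variation. We have $\pi_N=h\gamma_N$, where $\ln h$ is Lipschitz on $\T^N$ and $C^2$ away from the diagonals. The functions $v_i=f-\eps\,\partial_i\ln h$ satisfy
\begin{equation}\label{eq:mono}
v_i\ge0,\qquad \sum_{i=1}^Nv_i\le CN.
\end{equation}
\end{theorem}

\begin{proof}
Let $\varphi_0(x)=Z^{-1}\exp(-f\sum_ix_i/\eps)$, with $Z$ chosen so that $\varphi_0m$ is the $\tau$-periodic lift of $\gamma_N$. Start the projected process from $\gamma_N$. By the symmetry of $P_t$, its law at time $t$ lifts to $(P_t\varphi_0)m$. This law is thus $h_t\gamma_N$, where $h_t=P_t\varphi_0/\varphi_0$ is $\tau$-invariant. By Proposition \ref{prop:comp}, $P_t\varphi_0$ is non increasing on $\R^N_>$.

Two points $x,y$ of the fundamental domain $\{0\le\sum_ix_i<2\pi\}$ satisfy $y\le x+6\pi\one=\tau^{3N}x$. Hence $P_t\varphi_0(y)\ge e^{-6\pi fN/\eps}P_t\varphi_0(x)$. As $h_t$ has mean one under $\gamma_N$, we get
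\begin{equation}\label{eq:harnack}
e^{-CN^2}\le h_t\le e^{CN^2}\qquad\text{for all }t\ge0.
\end{equation}
Let $h$ be a weak-$*$ limit point of $T^{-1}\int_0^Th_t\,dt$ as $T\to\infty$. Then $h$ satisfies \eqref{eq:harnack} and $h\gamma_N$ is invariant. The transition probabilities are equivalent to Lebesgue measure, so uniqueness and convergence follow from Doob's theorem. The function $\varphi=h\varphi_0$ satisfies $P_t\varphi=\varphi$, and it is $C^2$ in $\R^N_>$ by elliptic regularity. The inequalities $\partial_iP_t\varphi_0\le0$ pass to the limit in the sense of distributions. Therefore $v_i=-\eps\,\partial_i\ln\varphi\ge0$.

For the upper bound, fix $x$ and $0<\eta<1$. The process $\lambda_t(x+\eta\one)-\eta(1-t)\one$, $t\in[0,1]$, starts from $x$. It solves \eqref{eq:sde} with an extra drift bounded by $(1+\ell)\eta$ in each coordinate, because the interaction is invariant under translations. By Girsanov's theorem,
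\[
\varphi(x+\eta\one)=\E\big[\varphi(\lambda_1(x))\,e^{M_1-\langle M\rangle_1/2}\big],
\]
where $M$ is a continuous martingale with $M_0=0$ and $\langle M\rangle_1\le CN^2\eta^2$. Let $\tilde\E$ be the expectation under the probability with density $Y=\varphi(\lambda_1(x))/\varphi(x)$. Since
\begin{equation}\label{eq:center}
\sum_i(\lambda^i_t-x_i)=\int_0^t\sum_ib(\lambda^i_s)\,ds+\sqrt{2\eps}\sum_iB^i_t,
\end{equation}
the bound \eqref{eq:harnack} gives $\E[Y^2]\le e^{CN^2}$. We also have $\E[e^{-2M_1/\eta}]\le e^{CN^2}$, so $\tilde\E[e^{-M_1/\eta}]\le e^{CN^2}$ by the Cauchy--Schwarz inequality. Applying Jensen's inequality twice, we obtain
\[
\ln\frac{\varphi(x+\eta\one)}{\varphi(x)}\ge\tilde\E[M_1]-CN^2\eta^2\ge-CN^2\eta .
\]
Letting $\eta\to0$ gives $\sum_iv_i\le C\eps N^2\le CN$. Finally, \eqref{eq:mono} shows that $\ln h$ is Lipschitz.
\end{proof}

We define the \emph{current} by
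\[
J_N=\frac1{2\pi}\,\E_{\pi_N}\Big[\int_\T b\,d\mu_N\Big].
\]
By \eqref{eq:center} and the ergodic theorem, $\lambda^i_t/t\to2\pi J_N$ for each $i$, almost surely and in mean. Since $\beta\ge1$, the Lebesgue density of $\pi_N$ is Lipschitz on $\T^N$. For every Lipschitz $\chi$ we can therefore integrate by parts:
\begin{equation}\label{eq:ibp}
\E_{\pi_N}\Big[\chi\Big(b(x_i)+\frac1N\sum_{j\ne i}\cotan\frac{x_i-x_j}2-v_i\Big)\Big]=-\eps\,\E_{\pi_N}[\partial_i\chi].
\end{equation}
Taking $\chi=1$ and summing over $i$ gives
\begin{equation}\label{eq:Jv}
2\pi J_N=\E_{\pi_N}[v_1].
\end{equation}
In particular $J_N>0$, because $v_1\ge0$ and $\int_\T v_1\,dx_1=2\pi f$.

\subsection{A priori estimates}
By a \emph{limit point} we mean a random element $\mu$ of $\mesT$ which is the limit in law of $\mu_N$ under $\pi_N$ along a subsequence. The proof of the first two assertions below is a regularised version of the free entropy computation of \cite[Section 5.4]{BP}.

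\begin{proposition}\label{prop:apriori}
\begin{enumerate}
\item For every $A\geq1$, with $\pi_N$-probability at least $1-CA^{-3}$,
\begin{equation}\label{eq:cluster}
\mu_N(I)\le A|I|^{2/3}\quad\text{for every arc $I$ with }|I|\ge N^{-1/2}.
\end{equation}
\item Every limit point has almost surely a density $\rho\in L^3(\T)$.
\item If $J_N\to0$, then almost surely $\rho\,(b+H[\rho])=0$ almost everywhere.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $m_k=\int e^{ikx}d\mu_N$ for $k\ge1$. Symmetrising the interaction gives
\[
Lm_k=-k\Big(m_k+\sum_{l=1}^{k-1}m_lm_{k-l}\Big)+\Big(\frac1N-\eps\Big)k^2m_k+ik\int be^{ikx}d\mu_N,
\]
and $L|m_k|^2=2\re(\bar m_kLm_k)+2\eps k^2/N$. Take $s=1-N^{-1/2}$, so that $\sum_kks^{2k}\le N$. Let $r(x)=1+2\re\sum_ks^k\bar m_ke^{ikx}$ be the Poisson integral of $\mu_N$ at radius $s$, and write $\langle\cdot\rangle$ for the mean over $\T$. Expanding the cube,
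\[
\langle r^3\rangle=1+6\sum_{k\geq1}s^{2k}\re\Big[\bar m_k\Big(m_k+\sum_{l=1}^{k-1}m_lm_{k-l}\Big)\Big].
\]
The Poisson integral of $b\mu_N$ is bounded in absolute value by $\|b\|_\infty r$. By Parseval's identity we deduce
\[
L\sum_{k\ge1}\frac{s^{2k}}k|m_k|^2\le-\frac13\langle r^3\rangle+\|b\|_\infty\langle r^2\rangle+C.
\]
The left side is bounded for fixed $N$ and has mean zero under $\pi_N$. Hence $\E_{\pi_N}\langle r^3\rangle\le C$. The Poisson kernel at radius $s$ has a fixed fraction of its mass within distance $N^{-1/2}$ of the origin. So $\mu_N(I)\le C\|r\|_3|I|^{2/3}$ when $|I|\ge N^{-1/2}$, and (1) follows.

The $L^3$ norm of a Poisson integral increases with the radius. The bound on its third moment thus passes to a limit point at every fixed radius, and (2) follows by monotone convergence.

For (3), take $\zeta\in C^\infty(\T)$ and consider the continuous functional
\[
\Lambda(\mu)=\int\zeta b\,d\mu+\frac12\iint(\zeta(x)-\zeta(y))\cotan\frac{x-y}2\,\mu(dx)\mu(dy).
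\]
Apply \eqref{eq:ibp} with $\chi=\zeta(x_i)\Lambda(\mu_N)$ and average over $i$. Using $v_i\ge0$ and \eqref{eq:Jv}, we get $\E_{\pi_N}[\Lambda(\mu_N)^2]\le C_\zeta(J_N+N^{-1})$. So a limit point satisfies $\int\zeta\rho\,(b+H[\rho])=\Lambda(\mu)=0$ almost surely. We conclude by letting $\zeta$ run over the trigonometric basis.
\end{proof}

\section{Study of the stationary Dyson equation on the circle}

\subsection{Notation and first properties}
A \emph{stationary solution with current} $J\in\R$ is a probability density $\rho\in L^3(\T)$ such that
\begin{equation}\label{eq:stat}
\rho\,(b+H[\rho])=J\quad\text{almost everywhere.}
\end{equation}
The operator $H$ is bounded and antisymmetric on $L^2(\T)$, commutes with derivatives and preserves H\"older continuity. The function $2\pi\rho+iH[\rho]$ is the boundary value of a function $\Phi$ in the Hardy space of exponent $3$ of the unit disc, with $\Phi(0)=1$.

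We shall use the maximum principle of the half Laplacian in the following form. Let $G$ be a periodic function with H\"older continuous derivative, and let $x$ be a maximum point of $G$. Then $G'(x)=0$, and an integration by parts gives
\begin{equation}\label{eq:maxp}
H[G'](x)=\frac12\int_\T\frac{G(x)-G(y)}{\sin^2((x-y)/2)}\,dy\ge\frac12\int_\T(\max G-G).
\end{equation}

\begin{lemma}\label{lem:square}
Let $\rho$ solve \eqref{eq:stat} and put $u=b+H[\rho]$. Then
\begin{equation}\label{eq:square}
(2\pi\rho+iu)^2=R+4\pi iJ,
\end{equation}
where
\[
R(x)=1-b(x)^2+2\int_\T(b(y)-b(x))\cotan\frac{x-y}2\,\rho(y)\,dy.
\]
The functions $\rho$ and $u$ are H\"older continuous. If $b$ is $C^\infty$, so is $R$, and so is $\rho$ when $J\ne0$.
\end{lemma}

\begin{proof}
We have $\re\Phi^2=1-\frac1{2\pi}H[\im\Phi^2]$ on $\T$, which is Cotlar's identity. Since $\im\Phi^2=4\pi(J-b\rho)$, this reads $4\pi^2\rho^2-H[\rho]^2=1+2H[b\rho]$, and \eqref{eq:square} follows. Consequently $8\pi^2\rho^2=R+\sqrt{R^2+16\pi^2J^2}$. The kernel in $R$ is bounded, so $R$ and $\rho$ are bounded. The $x$-derivative of this kernel is $O(|x-y|^{-1})$, so $R$ is H\"older continuous, and then so are $\rho$ and $u$. If $b$ is smooth, the kernel is smooth.
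\end{proof}

Let $\rho$ solve \eqref{eq:stat} and let $\sigma$ be a H\"older continuous probability density. Applying \eqref{eq:maxp} to primitives of $\rho-\sigma$ and of $\sigma-\rho$, we obtain
\begin{equation}\label{eq:CW}
\min_\T\sigma(b+H[\sigma])\le J\le\max_\T\sigma(b+H[\sigma]).
\end{equation}

\subsection{Solutions with a positive current}
Recall the definition \eqref{eq:fc} of $f_c$. Since $b_0+H[\sigma]$ has mean zero, $0\le f_c\le\max(-b_0)$.

\begin{proposition}\label{prop:sliding}
If $f>f_c$, there is exactly one pair $(\rho,J)$ solving \eqref{eq:stat}. We have $J>0$, and $\rho$ is a positive function in the Sobolev space $H^1(\T)$. For fixed $b_0$, the map $f\mapsto J(f)$ is continuous and increasing, and $J(f)\to0$ as $f\downarrow f_c$.
\end{proposition}

\begin{proof}
We start with an estimate for a positive solution $\rho\in H^1$ with $J>0$. Multiplying \eqref{eq:stat} by $H[\rho]$ and integrating gives $\int\rho H[\rho]^2\le\|b\|_\infty^2$. The mean of $\Phi^3$ is one, so $4\pi^2\int\rho^3=1+3\int\rho H[\rho]^2\le C$. Next we differentiate $b+H[\rho]=J/\rho$, multiply by $\rho'$ and integrate. By antisymmetry of $H$,
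\[
J\int(\rho'/\rho)^2=-\int b'\rho'\le\ell\,\|\rho\|_2\|\rho'/\rho\|_2 .
\]
Hence
\begin{equation}\label{eq:logrho}
\|(\ln\rho)'\|_2\le C/J,
\end{equation}
where $C$ depends only on $\ell$ and on an upper bound for $\|b\|_\infty$.

We prove existence by the continuity method. Choose a smooth positive density $\sigma$ with $b+H[\sigma]>0$. For $s\in[0,1]$, set $b_s=1-s+sb$ and $\sigma_s=(1-s)/(2\pi)+s\sigma$. Let $S$ be the set of $s$ for which the equation with drift $b_s$ has a positive solution in $H^1$. It contains $0$. By \eqref{eq:CW} applied with $\sigma_s$, the currents stay in a compact subset of $(0,\infty)$. So $S$ is closed, by \eqref{eq:logrho}.

To see that $S$ is open, we linearise $(\rho,J)\mapsto b_s+H[\rho]-J/\rho$ at a solution. The derivative is
\[
(k,\iota)\mapsto(H+a)k-\iota/\rho,\qquad a=J/\rho^2,
\]
where $k\in H^1$ has mean zero and $\iota\in\R$. By antisymmetry, $\|(H+a)k\|_2\ge(\min a)\|k\|_2$ for all $k\in L^2$. We apply this to $k$ and to $k'$, and we bound $\|a'k\|_2$ using $\|k\|_\infty\le\delta\|k'\|_2+C_\delta\|k\|_2$. This gives $\|k\|_{H^1}\le C_a\|(H+a)k\|_{H^1}$ for all $k\in H^1$. The same holds uniformly on the segment joining $a$ to $1$, and $H+1$ is invertible. So $H+a$ is invertible on $H^1$, and the derivative is Fredholm of index zero. If $(k,\iota)$ is in its kernel, \eqref{eq:maxp} applied to primitives of $k$ and $-k$ gives $\iota=0$, whence $k=0$. By the implicit function theorem $S$ is open, and $1\in S$.

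If $(\tilde\rho,\tilde J)$ is another solution, \eqref{eq:CW} gives $\tilde J=J$. At a maximum point of a primitive of $\tilde\rho-\rho$ we then have $H[\tilde\rho-\rho]=0$, so $\tilde\rho=\rho$ by \eqref{eq:maxp}.

Write $\rho_f$ for the solution with force $f$. By \eqref{eq:CW}, the quotient $(J(f')-J(f))/(f'-f)$ lies between $\min\rho_f$ and $\max\rho_f$. This gives continuity and monotonicity. Suppose that $J(f)$ stays bounded below as $f\downarrow f_c$. Then $\rho_f$ stays bounded by \eqref{eq:logrho}, so $b+H[\rho_f]=J(f)/\rho_f\ge c$ with $c>0$ independent of $f$. Mollifying $\rho_f$ gives $f_c\le f-c$, which is absurd for $f$ close to $f_c$.
\end{proof}

\subsection{The barrier problem}

\begin{definition}
For $\mu\in\mesT$ let $W_\mu=V+g*\mu$. The \emph{highest barrier} $\B(\mu)$ is the smallest $d\in[0,\infty]$ such that $W_\mu(y)\le W_\mu(x)+d$ for all real $x\le y$. We set $D=\inf_{\mesT}\B$. If $g*\mu$ is continuous, the \emph{barrier seen from} $x$ is
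\[
\Delta_\mu(x)=\max_{y\ge x}W_\mu(y)-W_\mu(x)=\max_{[x,x+2\pi]}W_\mu-W_\mu(x).
\]
\end{definition}

The function $\Delta_\mu$ is continuous and periodic, with maximum $\B(\mu)$. It is defined in particular when $\mu$ has a density in $L^3$. Note also that $W_\mu'=-(b+H[\mu])$ in the sense of distributions, and that $g*\mu$ is bounded whenever $\B(\mu)<\infty$.

\begin{proposition}\label{prop:D}
The infimum $D$ is attained. Moreover $D>0$ if and only if $f<f_c$.
\end{proposition}

\begin{proof}
Let $\theta_\delta$ be the uniform density on $[-\delta,\delta]$, $0<\delta<1$. The functions $g*\theta_\delta$ are continuous, are bounded by $g+C$, and converge pointwise to $g$. So $W_\mu*\theta_\delta\to W_\mu$ pointwise. It follows that $\B(\mu)\le d$ if and only if $W_\mu*\theta_\delta(y)\le W_\mu*\theta_\delta(x)+d$ for all $x\le y$ and all $\delta$. This condition is closed in $\mu$, so $\B$ is lower semi continuous on the compact set $\mesT$.

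If $f\ge f_c$, then for each $\eta>0$ there is a smooth $\sigma$ with $W_\sigma'\le\eta$. Thus $\B(\sigma)\le2\pi\eta$, and $D=0$. Conversely, if $\B(\sigma)=0$, then $W_\sigma$ is non increasing and $b+H[\sigma]\ge0$ as a distribution. Convolution with Poisson kernels yields smooth positive densities $\sigma_n$ such that
\begin{equation}\label{eq:sigman}
\sigma_n\to\sigma,\qquad b+H[\sigma_n]\ge-1/n.
\end{equation}
Hence $f\ge f_c$.
\end{proof}

The next lemma is a form of the classical domination principle.

\begin{lemma}\label{lem:dom}
Let $\mu\ne\sigma$ be in $\mesT$, with $g*\mu$ continuous. Then $g*(\mu-\sigma)$ attains its maximum on $\T$, and does so only at points of $\supp\mu$.
\end{lemma}

\begin{proof}
This function is the restriction to the unit circle of $z\mapsto-2\int\ln|z-e^{iy}|\,(\mu-\sigma)(dy)$. The potential of $\mu$ is continuous on $\C$ by the continuity principle \cite[Chapter II]{ST}, and the two masses are equal. So the extension is upper semi continuous on the Riemann sphere and subharmonic off $\supp\mu$. If $\supp\mu=\T$ there is nothing more to prove. Otherwise the complement of $\supp\mu$ in the sphere is connected, and the extension is not constant there because $\mu\ne\sigma$. We conclude by the strong maximum principle.
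\end{proof}

We can now give two criteria for a measure to be the minimiser of $\B$.

\begin{proposition}\label{prop:rigid}
Let $\mu,\sigma\in\mesT$. Then $\mu=\sigma$ in each of the following cases:
\begin{enumerate}
\item $g*\mu$ is continuous and, for some $d>0$, we have $\Delta_\mu\ge d$ on $\supp\mu$ and $\B(\sigma)\le d$;
\item $\mu$ is a stationary solution with zero current, and $\B(\sigma)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Suppose that $\mu\ne\sigma$. Let $x\in\supp\mu$ maximise $W_\mu-W_\sigma=g*(\mu-\sigma)$, and let $y$ maximise $W_\mu$ on $[x,\infty)$. Then $\Delta_\mu(y)=0$, so $y\notin\supp\mu$. But
\[
W_\mu(y)-W_\mu(x)\ge d\ge W_\sigma(y)-W_\sigma(x).
\]
So $y$ also maximises $W_\mu-W_\sigma$, which contradicts Lemma \ref{lem:dom}.

(2) Let $\rho$ be the density of $\mu$, which is H\"older continuous by Lemma \ref{lem:square}. Take $\sigma_n$ as in \eqref{eq:sigman} and let $G_n$ be a primitive of $\rho-\sigma_n$. At a maximum point of $G_n$ we have $\rho=\sigma_n>0$, so $b+H[\rho]=0$ and $H[G_n']\le1/n$ at that point. By \eqref{eq:maxp}, $\max G_n-G_n\to0$ in $L^1$. Hence $\sigma_n\to\mu$.
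\end{proof}

\subsection{An almost optimal reversible drift}
We recall some standard facts. For $Q\in C(\T)$, the energy $\int Q\,d\mu+\frac12\iint g(x-y)\,\mu(dx)\mu(dy)$ has a unique minimiser $\mu^Q\in\mesT$, the equilibrium measure. The function $Q+g*\mu^Q$ is continuous, and it attains its minimum at every point of $\supp\mu^Q$ \cite[Chapter I]{ST}. For every neighbourhood $\mathcal O$ of $\mu^Q$ there is $c>0$, depending on $Q$ and $\mathcal O$, such that
\begin{equation}\label{eq:LDP}
\gamma^Q_N(\mu_N\notin\mathcal O)\le e^{-cN^2}\quad\text{for large }N.
\end{equation}
This follows from the large deviation principle of \cite{HP}, whose proof does not depend on the value of $\beta$; see also \cite[Section 5.4]{HPb}.

If $v$ is a bounded periodic function with mean $f$, the drift $b-v$ derives from the periodic potential $Q_v(x)=V(x)+\int_0^xv$. We set
\[
U_v=Q_v+g*\mu^{Q_v}-\min_\T\big(Q_v+g*\mu^{Q_v}\big).
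\]
The next result says that the tilt can be removed by changing the drift only where the resulting equilibrium system is very unlikely to have a particle.

\begin{proposition}\label{prop:v}
For every $\eta>0$ there is a continuous periodic function $v\ge0$ with mean $f$ such that $U_v\ge D-\eta$ on $\supp v$.
\end{proposition}

\begin{proof}
Fix $K>\max(1,f)$. Let $\mathcal N$ be the set of $v\in L^\infty(\T)$ with $0\le v\le K$ and mean $f$. It is convex, and it is compact and metrisable for the weak-$*$ topology.

By Lemma \ref{lem:dom}, $g*(\mu^{Q_v}-\mu^{Q_w})$ is maximal at a point of $\supp\mu^{Q_v}$, where $U_v-U_w\le0$. Therefore $U_v-U_w\le\osc(Q_v-Q_w)$ everywhere. Exchanging $v$ and $w$, we see that $v\mapsto U_v$ is continuous from $\mathcal N$ to $C(\T)$. Define
\[
Tv=\min\big(K,\,K^2(U_v-d)_+\big),
\]
where $d=d(v)\in\R$ is chosen so that $Tv$ has mean $f$. As $d$ increases, this mean decreases continuously from $K$ to $0$. It decreases strictly while it lies in $(0,K)$, because $U_v$ then takes values in $(d,d+1/K)$. So $d(v)$ is unique and continuous in $v$. By the Schauder--Tychonoff theorem $T$ has a fixed point $v$. It is a continuous function, and $U_v\ge d$ on $\supp v$.

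It remains to bound $d$ from below. Put $\mu=\mu^{Q_v}$ and $O=\{U_v>d+1/K\}$. Since $v=K$ on $O$, we have $|O|\le2\pi f/K<2\pi$. In particular $O\ne\T$, so $d+1/K\ge0$ and $O$ does not meet $\supp\mu$. On each component of $O$ the function $g*\mu$ is convex and $v$ is constant, so $U_v''\ge-\ell$. It follows that
\[
\max_\T U_v\le d+\frac1K+\frac\ell8\Big(\frac{2\pi f}K\Big)^2\le d+\frac CK .
\]
For $x\le y$ we get $W_\mu(y)-W_\mu(x)=U_v(y)-U_v(x)-\int_x^yv\le d+C/K$. Hence $D\le d+C/K$, and it suffices to take $K$ large.
\end{proof}

\section{Convergence of the steady state}

We write $\mu_N(t)$ for the empirical measure of $\lambda_t$, and $\|\mu-\sigma\|$ for the supremum of $|\mu(I)-\sigma(I)|$ over all arcs $I$.

\begin{theorem}[Limit of the steady state]\label{thm:main}
Let $\beta\ge1$ and let $b=b_0+f$ be Lipschitz, with $f>0$. Then
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\frac1N\ln J_N=-\frac\beta2D.
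\end{equation}
Under $\pi_N$, the empirical measure converges weakly, in probability, to a deterministic measure $\mu_b$. This measure does not depend on $\beta$, and it has a H\"older continuous density which solves \eqref{eq:stat} with $J=\lim J_N$. More precisely:
\begin{enumerate}
\item If $f<f_c$, then $D>0$, $\mu_b$ is the unique minimiser of $\B$, and $\Delta_{\mu_b}=D$ on $\supp\mu_b$.
\item If $f=f_c$, then $D=0$, $J_N\to0$, and $\mu_b$ is the unique minimiser of $\B$.
\item If $f>f_c$, then $D=0$, $\mu_b=\rho\,dx$ and $J_N\to J>0$, where $(\rho,J)$ is given by Proposition \ref{prop:sliding}. There are $c>0$ and $\delta_N\to0$ such that, for every initial configuration and every $t\ge0$,
\[
\E\|\mu_N(t)-\mu_b\|\le e^{-ct}+\delta_N.
\]
If $b$ is $C^\infty$, one can take $\delta_N=CN^{-1/2}\ln N$, and $|J_N-J|\le CN^{-1/2}$.
\end{enumerate}
\end{theorem}

Thus, below the threshold, the mass is shared between the wells so that all occupied points see the same barrier and no other point sees a higher one. The proof rests on three estimates.

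\subsection{An upper bound on the current}
We write $x=(x_1,x')$ and $\mu'=\frac1N\sum_{j\ge2}\delta_{x_j}$. The following inequality holds for every $N$.

\begin{lemma}\label{lem:dual}
Let $v\ge0$ be continuous and periodic, with mean $f$. Put $\gamma=\gamma^{Q_v}_N$, and let $p(\cdot\,|\,x')$ be the conditional density of $x_1$ given $x'$ under $\gamma$. Then
\[
J_N\le\E_\gamma\Big[\sup_{y\in\T}v(y)\,p(y\,|\,x')\Big].
\]
\end{lemma}

\begin{proof}
Let $\bar b(x)=\frac1N\sum_ib(x_i)$ and $w=\int_0^tP_s\bar b\,ds$. By \eqref{eq:center},
\[
\E\sum_i\lambda^i_t(x)=\sum_ix_i+Nw(x).
\]
By Proposition \ref{prop:comp}, $w$ defines a symmetric Lipschitz function on $\T^N$, and $1+N\partial_iw\ge0$. Away from the diagonals, $w$ is $C^2$ by elliptic regularity and $Lw=P_t\bar b-\bar b$.

Write $L=L^v+\sum_iv(x_i)\partial_i$. Identifying $\gamma$ with its density, we have $\gamma L^vw=\eps\operatorname{div}(\gamma\nabla w)$. The functions $\nabla w$ and $L^vw$ are bounded, and $\gamma$ vanishes on the diagonals. Integrating against a cutoff function near the diagonals, we obtain $\E_\gamma[L^vw]=0$. Moreover $\int\one\cdot\nabla\gamma=0$ gives $\E_\gamma[\bar b]=\E_\gamma[v(x_1)]$. By symmetry,
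\[
\E_\gamma[P_t\bar b]=\E_\gamma\big[v(x_1)(1+N\partial_1w)\big].
\]
For fixed $x'$, the function $1+N\partial_1w$ is non negative and has integral $2\pi$ in $x_1$. So the right side is at most $2\pi\,\E_\gamma[\sup_yv(y)p(y|x')]$. The left side tends to $2\pi J_N$ as $t\to\infty$.
\end{proof}

\begin{proposition}\label{prop:upper}
We have $\limsup_{N\to\infty}\eps\ln J_N\le-D$.
\end{proposition}

\begin{proof}
Fix $\eta>0$, take $v$ from Proposition \ref{prop:v}, and write $Q=Q_v$. We estimate $p(y|x')$, which is proportional to $\exp(-(Q+g*\mu')(y)/\eps)$, by the usual argument for an outlying eigenvalue \cite{BDG}.

By Dini's theorem there is $\delta$ such that $g_\delta*\mu^Q\ge g*\mu^Q-\eta$. Choose an arc $I$ of positive length on which $U_v\le\eta$. By \eqref{eq:LDP}, outside an event of probability $e^{-cN^2}$ we have
\[
\|g_\delta*(\mu'-\mu^Q)\|_\infty\le\eta,\qquad\Big|\frac1{|I|}\int_Ig*(\mu'-\mu^Q)\Big|\le\eta .
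\]
Here and below the constants may depend on $\eta$. We bound the numerator of $p$ using $g\ge g_\delta$, and its normalising constant by Jensen's inequality on $I$. This gives
\[
p(y|x')\le|I|^{-1}e^{-(U_v(y)-4\eta)/\eps}\le|I|^{-1}e^{-(D-5\eta)/\eps}\qquad\text{for }y\in\supp v.
\]
On the exceptional event, $g\ge0$ and Jensen's inequality on $\T$ give $p\le e^{CN}$. Lemma \ref{lem:dual} now yields $\limsup\eps\ln J_N\le-D+5\eta$.
\end{proof}

\subsection{A small current forces high barriers}

\begin{proposition}\label{prop:lower}
Let $d>0$. Suppose that, along a subsequence, $J_N\le e^{-d/\eps}$ and $\mu_N$ converges in law under $\pi_N$ to $\mu$. Then almost surely $\Delta_\mu\ge d$ on $\supp\mu$.
\end{proposition}

\begin{proof}
Fix $x'$ with distinct coordinates. Let $p$ now be the conditional density of $x_1$ given $x'$ under $\pi_N$. Put
\[
W=V+g*\mu',\qquad v(y)=v_1(y,x'),\qquad j(x')=\int_\T v\,p .
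\]
By \eqref{eq:Jv}, $\E_{\pi_N}[j]=2\pi J_N$. By Theorem \ref{thm:mono}, $p=\phi\,e^{-W/\eps}$ on $\R$, where $\phi(y)$ is a positive multiple of $h(y,x')e^{-fy/\eps}$. The function $\phi$ is locally Lipschitz and satisfies
\[
\eps\phi'=-v\phi,\qquad0\le v\le CN,\qquad\phi(y+2\pi)=e^{-2\pi f/\eps}\phi(y).
\]
The potential $W$ is infinite at the other particles, so we remove the set $S$ of points within distance $N^{-4}$ of one of them, modulo $2\pi$. Fix $x\in\R$. On $[x,x+2\pi]$ the function $\phi$ decreases by $(1-e^{-2\pi f/\eps})\phi(x)$. The part of this decrease that takes place in $S$ is at most $2N^{-3}\cdot CN\eps^{-1}\phi(x)\le C\phi(x)/N$. For large $N$ we therefore have
\[
\frac{\phi(x)}2\le\frac1\eps\int_{[x,x+2\pi]\setminus S}v\,p\,e^{W/\eps}.
\]
Since $vp$ is non negative and periodic, we deduce the key estimate
\begin{equation}\label{eq:key}
p(x)\le\frac{2j(x')}\eps\exp\Big(\frac1\eps\Big[\sup_{[x,x+2\pi]\setminus S}W-W(x)\Big]\Big).
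\end{equation}

Let $\Delta^\delta_\sigma(x)$ be defined like $\Delta_\sigma(x)$, with $g_\delta$ in place of $g$. It is jointly continuous in $(\sigma,x)$. Let $\Omega_A$ be the event that $\mu'$ satisfies \eqref{eq:cluster}. It depends only on $x'$, and has probability at least $1-CA^{-3}$. On $\Omega_A$, for $y\notin S$,
\[
(g-g_\delta)*\mu'(y)\le\int_{N^{-4}}^\delta\mu'([y-t,y+t])\,\frac{2\,dt}t\le CA\big(\delta^{2/3}+N^{-1/3}\ln N\big).
\]
At the point $x$ we simply use $g\ge g_\delta$. Replacing $\mu'$ by $\mu_N$ changes $\Delta^\delta$ by at most $g(\delta)/N$.

Fix $\eta>0$ and $A$. For $\delta$ small and then $N$ large, the bracket in \eqref{eq:key} at $x=x_1$ is thus at most $\Delta^\delta_{\mu_N}(x_1)+\eta/2$ on $\Omega_A$. Integrating in $x_1$ and then in $x'$ gives
\[
\pi_N\big(\Omega_A\cap\{\Delta^\delta_{\mu_N}(x_1)<d-\eta\}\big)\le\frac{8\pi^2J_N}\eps\,e^{(d-\eta/2)/\eps}\longrightarrow0 .
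\]
By symmetry of $\pi_N$, the pair $(\mu_N,x_1)$ converges in law to $(\mu,X)$, where $X$ has conditional law $\mu$ given $\mu$. The portmanteau theorem gives $\mP(\Delta^\delta_\mu(X)<d-\eta)\le CA^{-3}$. Since $\mu$ has a density in $L^3$, $\Delta^\delta_\mu\to\Delta_\mu$ uniformly as $\delta\to0$. We let $\delta\to0$, then $A\to\infty$, then $\eta\to0$, and obtain $\Delta_\mu(X)\ge d$ almost surely. The result follows from the continuity of $\Delta_\mu$.
\end{proof}

\subsection{Comparison with a smooth profile}
The third estimate is a version of \eqref{eq:maxp} and \eqref{eq:CW} for the system of particles.

\begin{proposition}\label{prop:profile}
Let $\sigma$ be a smooth positive probability density. Put $q=\sigma(b+H[\sigma])$ and $c_0=\min\sigma/(2\max\sigma)$. There is a constant $C_\sigma$ such that
\begin{equation}\label{eq:Jq}
\min q-C_\sigma N^{-1/2}\le J_N\le\max q+C_\sigma N^{-1/2},
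\end{equation}
and, for every initial configuration and every $t\geq0$,
\begin{equation}\label{eq:relax}
\E\|\mu_N(t)-\sigma\|\le e^{-c_0t/2}+\frac2{c_0}\osc q+C_\sigma N^{-1/2}\ln N .
\end{equation}
\end{proposition}

\begin{proof}
In this proof constants may depend on $\sigma$, and we may assume that $N$ is large. Let $F(x)=\int_0^x\sigma$ and $X=F^{-1}$. Set $y_i=F(x_i)$ and $z_i=y_i-i/N$. The sequence $z$ is $N$-periodic, $\osc z\le1$, and $\|\mu_N-\sigma\|\le\osc z+1/N$.

We first compute $Lz_i$. For $0<t<1$ put
\[
k(y,t)=\sigma(X(y))\cotan\frac{X(y)-X(y+t)}2 .
\]
The function $k(y,t)+2\pi\sigma(X(y))^2\cotan(\pi t)$ is smooth on $(\R/\Z)^2$. Hence
\[
\frac1N\sum_{l=1}^{N-1}k(y,l/N)=(\sigma H[\sigma])(X(y))+O(1/N).
\]
Moreover
\[
\partial_tk(y,t)=\frac{\sigma(X(y))}{2\sigma(X(y+t))\sin^2\big((X(y+t)-X(y))/2\big)}=\frac{a(y,t)}{\sin^2(\pi t)}\ge c_0,
\]
where $a$ is smooth and positive on $(\R/\Z)^2$. For $i<j<i+N$, let $c_{ij}$ be the mean of $\partial_tk(y_i,t)$ for $t$ between $(j-i)/N$ and $y_j-y_i$. These two numbers differ by $z_j-z_i$. Reading indices modulo $N$, we obtain
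\begin{equation}\label{eq:Lz}
Lz_i=q(x_i)+\frac1N\sum_{j\ne i}c_{ij}(z_j-z_i)+O(1/N).
\end{equation}
Let $d_{ij}\in(0,1/2]$ be the distance from $(j-i)/N$ to $\Z$. The coefficient $c_{ji}$ is the mean of $a(y_j,-t)/\sin^2(\pi t)$ over the same interval as $c_{ij}$. Since $\ln a$ is Lipschitz, there is $C_1$ such that
\begin{equation}\label{eq:cij}
c_{ij}\ge c_0,\qquad c_{ji}\le c_{ij}\,e^{C_1(d_{ij}+|z_i-z_j|)}.
\end{equation}
We also have $c_{ij}\le Cd_{ij}^{-2}$ whenever $|z_i-z_j|\le d_{ij}/2$.

We now replace the maximum and the minimum of $z$ by smooth approximations. With $\alpha=\sqrt N$, define
\[
Z_\pm=\pm\frac1\alpha\ln\Big(\frac1N\sum_{i=1}^Ne^{\pm\alpha z_i}\Big),\qquad w_i=\frac{e^{\alpha z_i}}{\sum_je^{\alpha z_j}},\qquad\bar z=\frac1N\sum_iz_i .
\]
By \eqref{eq:Lz}, and since $\eps\alpha=O(N^{-1/2})$,
\[
LZ_+\le\max q+\frac1N\sum_{i\ne j}w_ic_{ij}(z_j-z_i)+CN^{-1/2}.
\]
Consider a pair with $\zeta=z_i-z_j\ge0$. By \eqref{eq:cij}, the two corresponding terms of the double sum add up to
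\[
-w_i\zeta\big(c_{ij}-e^{-\alpha\zeta}c_{ji}\big)\le w_i\,\zeta\,c_{ij}\big(e^{C_1d_{ij}-\alpha\zeta/2}-1\big).
\]
If $\alpha\zeta\le2C_1d_{ij}$, then $c_{ij}\le Cd_{ij}^{-2}$ and the last factor is at most $Cd_{ij}$, so the right side is at most $Cw_i/\alpha$. Otherwise it is negative. If $\alpha\zeta\ge C_1+2$, it is at most $-c_0w_i\zeta/2$. In all cases it is at most $w_i(-c_0\zeta/2+C/\alpha)$.

We sum over the pairs. We use $\frac1N\sum_j(z_i-z_j)_+\ge z_i-\bar z$, and $\sum_iw_iz_i\ge Z_+$, which is the inequality $\sum_iw_i\ln(Nw_i)\ge0$. This gives the first of the following bounds, and the same argument applied to $-z$ gives the second:
\begin{align*}
LZ_+&\le\max q-\frac{c_0}2(Z_+-\bar z)+CN^{-1/2},\\
LZ_-&\ge\min q+\frac{c_0}2(\bar z-Z_-)-CN^{-1/2}.
\end{align*}
The functions $Z_\pm$ have bounded gradients, and $Z_-\le\bar z\le Z_+$. They differ from $\frac1{2\pi N}\sum_ix_i$ by a bounded amount, so $\E[Z_\pm(\lambda_t)]/t\to J_N$. It\^o's formula now gives \eqref{eq:Jq}. Finally,
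\[
L(Z_+-Z_-)\le-\frac{c_0}2(Z_+-Z_-)+\osc q+CN^{-1/2},
\]
and $\osc z-2\alpha^{-1}\ln N\le Z_+-Z_-\le1$. Gr\"onwall's lemma gives \eqref{eq:relax}.
\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The statements on the sign of $D$ are in Proposition \ref{prop:D}. Let $\sigma$ be any minimiser of $\B$.

We first prove \eqref{eq:main}. Suppose that $J_N\le e^{-d/\eps}$ along a subsequence, for some $d>D$. After a further extraction, Proposition \ref{prop:lower} provides a measure $\mu$ with continuous potential such that $\Delta_\mu\ge d$ on $\supp\mu$. By Proposition \ref{prop:rigid}(1), $\mu=\sigma$. Then $D=\B(\mu)\ge d$, a contradiction. Together with Proposition \ref{prop:upper}, this shows that $\eps\ln J_N\to-D$, which is \eqref{eq:main}.

Assume that $f<f_c$, and let $\mu$ be a limit point. Proposition \ref{prop:lower} applies for every $0<d<D$, so almost surely $\Delta_\mu\ge D$ on $\supp\mu$. By Proposition \ref{prop:rigid}(1), $\mu=\sigma$ almost surely. This holds for every limit point and every minimiser. So the minimiser is unique, $\mu_N$ converges to it in probability, and $\Delta_\sigma=D$ on its support. Its density solves \eqref{eq:stat} with $J=0$ by Proposition \ref{prop:apriori}.

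Assume that $f>f_c$. We apply Proposition \ref{prop:profile} to mollifications of $\rho$. They converge to $\rho$ in $H^1$, so the corresponding functions $q$ converge uniformly to $J$, while $c_0\ge\min\rho/(2\max\rho)$. This gives $J_N\to J$ and the bound in (3). Letting $t\to\infty$ gives the convergence under $\pi_N$. If $b$ is smooth, so is $\rho$, and Proposition \ref{prop:profile} applies to $\rho$ itself.

Assume that $f=f_c$. For $f'>f_c$, we apply \eqref{eq:Jq} to mollifications of $\rho_{f'}$. Since $b\le b_0+f'$, we get $\limsup J_N\le J(f')$. Letting $f'\downarrow f_c$ shows that $J_N\to0$. By Propositions \ref{prop:apriori} and \ref{prop:rigid}(2), every limit point is almost surely a stationary solution with zero current and is equal to $\sigma$. This proves (2).

In all cases the density of $\mu_b$ is H\"older continuous by Lemma \ref{lem:square}.
\end{proof}

\begin{remark}
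The minimax principle contains the classical description of the reversible case. If $f=0$, then $\B(\mu)=\osc W_\mu$, and the equilibrium measure $\mu^V$ satisfies $\Delta_{\mu^V}=\B(\mu^V)$ on its support. If this number is positive, the proof of Proposition \ref{prop:rigid}(1) shows that $\mu^V$ is the unique minimiser of $\B$. If it is zero the same holds, since at most one measure makes $W_\mu$ constant.
\end{remark}

\section{Properties of the transition}

\subsection{Edges of the support at the critical force}
The density of an equilibrium measure typically vanishes like a square root at an edge. At the critical force this fails at the left endpoint of every gap, whatever the number of wells. For the cubic potential, such a singular edge was found in \cite{AD}.

\begin{proposition}
Let $b$ be $C^\infty$ and $f=f_c>0$. Let $\rho$ be the density of $\mu_b$. Then $\supp\mu_b\ne\T$, and for every component $(x_0,x_1)$ of its complement, $\rho(x)=O(|x-x_0|^{3/2})$ as $x\to x_0$.
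\end{proposition}

\begin{proof}
The continuous function $u=b+H[\rho]$ vanishes on $\supp\mu_b$ and has mean $f>0$, so the support is not $\T$. Since $\B(\mu_b)=0$, we have $u\ge0$. On $(x_0,x_1)$ the function $H[\rho]$ decreases, so $0\le u(x)\le\ell(x-x_0)$. By Lemma \ref{lem:square}, $R$ is smooth and equals $-u^2$ on this interval. Hence $R(x_0)=R'(x_0)=0$ and $R''(x_0)\le0$. But $x_0$ is a limit of points where $R=4\pi^2\rho^2>0$, so $R''(x_0)=0$. We conclude from $2\pi\rho=\sqrt{R_+}$.
\end{proof}

\subsection{The sinusoidal drift}
We now take $b(x)=f-a\sin x$ with $a>0$. For $f=0$ and $\beta=2$, the invariant law is the Gross--Witten model \cite{GW}. Define
\[
R_0(x)=2a\cos x-(f-a\sin x)^2 .
\]

\begin{proposition}\label{prop:sine}
We have $f_c=(a^{2/3}-1)_+^{3/2}$.
\begin{enumerate}
\item If $f>f_c$, then $4\pi J=-\im R_0(\zeta)$, where $\zeta$ is the unique zero of $R_0'$ modulo $2\pi$ with $\im\zeta>0$.
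\item If $0<f<f_c$, then $R_0$ has exactly one local maximum $y_*$ per period which is not global. Let $x_*$ be the largest $x<y_*$ with $R_0(x)=R_0(y_*)$. Then
\[
\mu_b(dx)=\frac1{2\pi}\sqrt{(R_0(x)-R_0(y_*))_+}\,dx,\qquad D=\int_{x_*}^{y_*}\sqrt{R_0(y_*)-R_0(x)}\,dx .
\]
\item If $a>1$, there are $c_1,c_2>0$, depending on $a$, such that
\[
J\sim c_1(f-f_c)^{3/2}\ \text{ as }f\downarrow f_c,\qquad D\sim c_2(f_c-f)^{5/4}\ \text{ as }f\uparrow f_c .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Since $(\sin x-\sin y)\cotan\frac{x-y}2=\cos x+\cos y$, the function $R$ of Lemma \ref{lem:square} differs from $R_0$ by a real constant. We have
\[
R_0'(x)=2a\cos x\,(f-\psi(x)),\qquad\psi(x)=a\sin x+\tan x .
\]
This trigonometric polynomial has four zeros in $\C/2\pi\Z$, and they are the solutions of $\psi=f$. Put $f_a=(a^{2/3}-1)_+^{3/2}$. The function $\psi$ increases from $-\infty$ to $+\infty$ on $(-\pi/2,\pi/2)$. It does the same on $(\pi/2,3\pi/2)$ if $a\le1$. If $a>1$, it has two critical points on that interval, where $\cos x=-a^{-1/3}$: a non degenerate local maximum $x_c$ with value $f_a$, and a local minimum with value $-f_a$. So for $f>0$, $R_0'$ has a pair of non real zeros if and only if $f>f_a$.

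Let $f>f_c$. Then $2\pi\rho+iu$ is the boundary value of $\Phi(z)+if-\frac a2(z-z^{-1})$. This function has one simple pole in the disc and positive real part on the circle. By the argument principle it has a zero $e^{i\zeta}$ in the disc. By \eqref{eq:square}, $\zeta$ is a double zero of $R+4\pi iJ$. This proves (1), and also $f_c\ge f_a$.

Suppose that $f_c>f_a$. Letting $f\downarrow f_c$, we find that $R_0(\zeta)$ is real at $f=f_c$. Then $R_0-R_0(\zeta)$ has double zeros at $\zeta$ and $\bar\zeta$. It is thus a multiple of $(\cos(x-\re\zeta)-\cosh\im\zeta)^2$, and has an axis of symmetry. But up to a constant $R_0=\frac{a^2}2\cos2x+2a(\cos x+f\sin x)$, which has none when $f>0$. Hence $f_c=f_a$.

Let $0<f<f_c$, so that $2\pi\rho=\sqrt{R_+}$ and $|u|=\sqrt{R_-}$. Take $x\in\supp\mu_b$, and let $y$ maximise $W_{\mu_b}$ on $[x,\infty)$. Then $y\notin\supp\mu_b$ and $u(y)=0$. So $R(y)=0$ and $R\le0$ near $y$, while $R$ is positive somewhere. Thus $y$ is a local maximum of $R_0$ which is not global, and $R_0$ has at most one such point per period. We get $y=y_*$ modulo $2\pi$ and $R=R_0-R_0(y_*)$. Counting zeros, the support is a single arc with right endpoint $x_*$, and $u$ does not vanish on $(x_*,y_*)$. Hence $D=\Delta_{\mu_b}(x_*)=\int_{x_*}^{y_*}|u|$, which proves (2).

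For (3), write $f=f_c\pm\delta$ with $\delta>0$, and set $\kappa=-\psi''(x_c)/2>0$. By Taylor's formula, locally uniformly in $s\in\C$,
\[
\delta^{-3/2}\big[R_0(x_c+\sqrt\delta\,s)-R_0(x_c)\big]\longrightarrow-2a^{2/3}\Big(\pm s+\frac{\kappa s^3}3\Big)\qquad\text{as }\delta\to0 .
\]
With the sign $+$, the limit has the simple critical point $i\kappa^{-1/2}$, where its imaginary part is negative. So (1) gives the exponent $3/2$. With the sign $-$, the limit has a non global local maximum at $\kappa^{-1/2}$, and takes the same value at $-2\kappa^{-1/2}$. So (2) gives the exponent $1/2+3/4=5/4$.
\end{proof}

\begin{remark}
For a single particle in the same drift, the threshold is $a$ and the two exponents are $1/2$ and $3/2$. The exponent $3/2$ for the current of the gas agrees with the one found in \cite{AD} for the cubic potential. We note, without using it, that the formula for $f_c$ has the form of the Abrikosov--Gor'kov gap \cite{AG}, and that $5/4$ is the exponent predicted in \cite{LS} for the states inside that gap in dimension one.
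\end{remark}

\end{document}
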